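# BANDED SAMPLING: A SHARP TRADE-OFF BETWEEN STRATA AND SEARCHES IN APPROXIMATE COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a search program can tell whether an unknown set of $n$-bit paths has a member that passes a given *filter*: an automaton that reads the path from the root down and has at most $w$ states, or strata, per level. It is shown that the number $Q$ of searches needed in the worst case to estimate the size of the set within a factor 2 satisfies
$$\lg Q\cdot\lg w=(1+o(1))\,n$$
whenever $\lg n\ll\lg w\ll n/\lg n$. The upper bound comes from a new estimator, banded sampling, which also approximates weighted sums within $1\pm\varepsilon$. The lower bound holds for adaptive randomized algorithms, even with nondeterministic or linear filters. As one application, the total variation distance between two arbitrarily ambiguous probabilistic grammars on $n$-bit words is approximated to relative error $\varepsilon$ in time $2^{O(\sqrt n)}$ times a polynomial. As another, parameterized problems that ask for a word with a given property in a given grammar have the same exponential base for decision and for approximate counting, up to an arbitrarily small loss.

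**Key words.** stratified sampling, search tree, approximate counting, hashing, branching program, query complexity

**AMS(MOS) subject classifications.** 68Q25, 68Q17, 65C05

## 1. Introduction

It is often easier to find one node of a given kind in a search tree than to say how many there are. Knuth [12] estimated such numbers from a single random path. Chen [5] refined the method by classifying nodes into strata and expanding one representative of each. The cost of his estimator is governed by the number of strata. Its accuracy depends on their homogeneity, which the designer must arrange. We ask how many strata are needed when no homogeneity is available.

Without further help, no small number suffices. Stockmeyer [17], motivated by Knuth's problem, showed that testing individual paths cannot give an efficient estimator for all trees. He also studied estimators that may ask whether the unknown set meets a set of their choice. Random hashing then gives an accurate estimate from polynomially many questions [17], [18], and the idea extends to weighted sums [9].

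Many search programs can answer such questions when the chosen set is described by strata. A dynamic program, for instance, carries the stratum along with its own state, at a cost polynomial in the number $w$ of strata per level. This remains true when the program finds solutions repeatedly or relies on cancellation, so that it cannot count them itself. The usual hash function, however, needs about as many strata as there are solutions. Sparse parity constraints [6], [15] shorten the individual equations but do not control the number of strata.

The best trade-off we know from earlier work follows from the algorithm of Dell, Lapinskas, and Meeks [7]. Cut an $n$-bit path into $k$ pieces. A product of $k$ sets of pieces needs $2^{n/k}$ strata, and their algorithm tests $n^{O(k)}$ such products. Thus $Q$ searches suffice with $\lg Q\cdot\lg w=O(n\lg n)$. Their lower bounds [8] concern independence and product queries, which carry no information from one piece to the next.

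We determine the trade-off, including its leading constant. For a fixed order of reading and $\lg n\ll\lg w\ll n/\lg n$, it is $\lg Q\cdot\lg w\sim n$. Both resources can therefore be $2^{(1+o(1))\sqrt n}$, and they cannot both be $2^{(1-\eta)\sqrt n}$ for a fixed $\eta>0$. We also determine the accuracy attainable with polynomially many searches and nondeterministic filters. The removal of the factor $\lg n$ matters in parameterized problems, where it makes the reduction preserve the base of the exponential.

We first define the model and the estimator. We then analyze the estimator and prove the matching lower bound, which together give the main result, Theorem 10. Applications to grammars, subgraph counting, and noncommutative polynomials follow.

## 2. Problem formulation

Encode each node of a tree by its path from the root, padded to a word of $n$ bits. The problem of [5] is then to estimate
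$$\varphi=\sum_{x\in\{0,1\}^n}f(x).$$
We take $f$ to have integer values between $0$ and $2^\beta$. Its support is $L$, and $m\le n$ is a known integer with $|L|\le2^m$. The choice $m=n$ is always allowed.

A *filter of width $w$* has at most $w$ strata at each of the levels $0,\dots,n$. It starts in a fixed stratum. The current stratum and the next bit either determine a stratum at the next level or cause rejection. A word passes if it ends in a designated final stratum. Thus a filter is a stratifier in which a child's stratum is computed from its parent's, and some branches are cut off. A *nondeterministic* filter may offer several next strata, and passes a word if some run does. We identify a filter with the set $B$ of words that pass it. Restricting $B$ to a given prefix does not increase its width.

We consider two kinds of search.

- An *emptiness test* reports whether $L\cap B=\emptyset$.
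- A *finder* is a possibly randomized procedure Find whose output distribution depends only on the filter it is given. If some $x\in B$ satisfies $f(x)>\sum_{y\in B\setminus\{x\}}f(y)$, then Find$(B)$ must return $x$ with probability at least $1/2$. Otherwise it may return any word.

Any program that maximizes $f$ over $B$ is a finder. When $f$ is the indicator of $L$, we obtain a finder from $n$ emptiness tests by fixing one bit at a time, and we evaluate $f$ with one test.

## 3. Banded sampling

Let $0<\varepsilon\le1$, and let the permitted width be $2^W$, with $W$ an integer. Put
$$r=\lceil\lg(28n^2/\varepsilon)\rceil,\qquad D=W-2r-1,\tag{1}$$
and assume $D\ge1$. Divide the positions $1,\dots,n$ into consecutive blocks of length $D$, the last possibly shorter.

A *schedule* $\sigma$ consists of a number of rows $M\in\{1,\dots,m+2r\}$ and a set of at most $(m+r)/D$ *active* blocks. The number of schedules is
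$$P=(m+2r)\sum_{j\le(m+r)/D}\binom{\lceil n/D\rceil}{j}\le(m+2r)\,2^{\lceil n/D\rceil}.\tag{2}$$
Let $c_t$ be the number of positions among $1,\dots,t$ that lie in active blocks.

A *table* $\xi$ contains an independent random vector $\xi(t,c,a)\in\mathbb F_2^M$ for every position $t$, every $0\le c<n$, and every bit $a$. This vector is uniform on the rows $i$ with $c<i\le\min(c+W,M)$ and is zero elsewhere. Define
$$h_\sigma(x)=\sum_{t=1}^n\xi(t,c_{t-1},x_t),\qquad B(\sigma,\xi,v)=\{x:h_\sigma(x)=v\}.$$
Position $t$ affects only its *window*, the rows in the interval $(c_{t-1},\min(c_{t-1}+W,M)]$. The windows form a band that advances in the active blocks and rests in the others.

The set $B(\sigma,\xi,v)$ is a filter of width $2^W$. After $t$ bits, the rows up to $c_t$ will not change again and can be compared with $v$, while the rows beyond $c_t+W$ are still zero. Only the rows in between need to be stored.

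Figure 1 gives one trial of the estimator. Schedules and vectors $v\in\mathbb F_2^M$ are drawn uniformly. The trial finds a word and then measures how easily that word is found again. The use of a waiting time to correct for multiple coverage is due to Karp, Luby, and Madras [11].

```
Algorithm BS
input:  a bound Γ; put Λ = 2^(r+1) Γ and T = 4rP;
output: a number X;
begin
  draw a schedule σ (with M rows), a table ξ, and a vector v;
  x ← Find(B(σ, ξ, v));
  if x ∉ B(σ, ξ, v) or 2^M f(x) > Λ then return 0;
  with probability 1 − 2^M f(x)/Λ return 0;
  for j = 1, ..., T do
    draw a new schedule σ (with M rows) and a new table ξ;
    if 2^M f(x) ≤ Λ and Find(B(σ, ξ, h_σ(x))) = x then return jΛ;
  return TΛ;
end.
```

FIG. 1. *One trial of banded sampling.*

**3.1. An example.** Let $L$ be a subcube, with some positions free and the others fixed. The positions in $(s,t]$ affect at most $c_t-c_s+W$ rows. If more of them than this are free, then every word of $L$ collides with another, whatever the table. If the band advances much too quickly instead, it uses too many rows, and words rarely pass. The band must therefore follow the running count of free positions to within about $W$. This costs about one binary guess per $W$ positions. We will show that this many guesses suffice for every $f$, and that essentially no fewer will do.

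## 4. Analysis

**4.1. Preliminaries.** Assume $\varphi>0$ and let $\mu=f/\varphi$. We also write $\mu$ for marginal and conditional probabilities. The *profile* of $x\in L$ is the nondecreasing sequence
$$I_t=-\lg\mu(x_1\cdots x_t),\qquad 0\le t\le n.$$
Call $x$ *regular* if $I_n\le m+r$ and $I_t-I_s\le t-s+r$ for all $s<t$.

Among at most $2^j$ outcomes, those of probability below $2^{-j-r}$ have total probability at most $2^{-r}$. Hence each of these conditions fails with probability at most $2^{-r}$. With
$$\theta=n^22^{-r}\le\varepsilon/28,$$
the irregular words have mass at most $2\theta$.

The next lemma adapts the covering of Lipschitz functions by corridors due to Kolmogorov and Tikhomirov [13].

LEMMA 1. *Every regular $x$ has a schedule $\sigma(x)$ with $M=\lceil I_n\rceil+r$ whose windows $(a_t,b_t]$ satisfy*
$$a_t\le I_{t-1},\qquad b_t\ge I_t+r\qquad(1\le t\le n).\tag{3}$$

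*Proof.* Let $I'_t=\min_{s\le t}(I_s+t-s)$, and put $I'_t=I'_n$ for $t>n$. Since $I'_t=\min(I'_{t-1}+1,I_t)$ for $1\le t\le n$, the increments of $I'$ lie in $[0,1]$. Regularity gives $I_t-r\le I'_t\le I_t$.

Regard the last block as having full length. Make block $j$ active if $\lfloor I'_{jD}/D\rfloor>\lfloor I'_{(j-1)D}/D\rfloor$. These integers differ by at most one, so $c_{jD}=D\lfloor I'_{jD}/D\rfloor$. At most $(m+r)/D$ blocks are active, and $M\le m+2r$.

The difference $I'_t-c_t$ lies in $[0,D)$ at the ends of blocks and is monotone within each block. It therefore lies in $[0,D)$ throughout. This gives $c_{t-1}\le I_{t-1}$ and
$$I_t+r\le I'_{t-1}+1+2r\le c_{t-1}+W.$$
Finally, $I_t+r\le M$. $\square$

**4.2. Isolation.** For regular $x$ and $y\ne x$, let $e(x,y)$ be the size of the union of the windows of $\sigma(x)$ at the positions where $x$ and $y$ differ. For every schedule $\tau$ with the same number of rows, and a common table,
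$$\mathbf P\bigl(h_{\sigma(x)}(x)=h_\tau(y)\bigr)\le2^{-e(x,y)}.\tag{4}$$
Indeed, the table entries that $x$ uses at those positions are not used by $y$, and their sum is uniform on $e(x,y)$ rows.

We group the differences into bursts, as in the analysis of convolutional codes [19]. A particular word may have many close neighbors, but an average over $\mu$ controls them without any assumption on $\mu$.

LEMMA 2. *Call a regular word $x$ good if*
$$\sum_{y\ne x}\mu(y)\,2^{-e(x,y)}\le\mu(x)/2.\tag{5}$$
*The good words have mass at least $1-6\theta$.*

*Proof.* List the positions where $x$ and $y$ differ. Put consecutive members $t<t'$ of the list in the same burst if $a_{t'}<b_t$. Both endpoints of the windows are nondecreasing. Hence a burst from position $p$ to position $q$ covers exactly the rows $(a_p,b_q]$, and different bursts cover disjoint rows. By (3), this burst covers at least $I_q-I_{p-1}+r$ rows.

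For a family $J$ of $|J|$ disjoint intervals of positions, define
$$\pi_J(x)=\prod_{t\in\bigcup J}\mu(x_t\mid x_1\cdots x_{t-1}),$$
and let $\mu_J(x)$ be the mass of the words that agree with $x$ outside $\bigcup J$. If $J$ consists of the intervals $[p,q]$ spanned by the bursts, then $2^{-e(x,y)}\le2^{-r|J|}\pi_J(x)$, and $y$ agrees with $x$ outside $\bigcup J$. The left side of (5) is therefore at most
$$\sum_{J\ne\emptyset}2^{-r|J|}\,\pi_J(x)\,\mu_J(x).$$

Fix $J$ and the bits outside $\bigcup J$. Generate the other bits from left to right with their conditional probabilities given the prefix, stopping if the prefix has mass zero. This produces each consistent $x\in L$ with probability $\pi_J(x)$, so these numbers sum to at most one. Summing over the outside bits gives
$$\sum_{x\in L}\pi_J(x)\,\mu_J(x)\le1.$$

There are at most $n^{2j}$ families of $j$ intervals. The left sides of (5), summed over regular $x$, thus total at most $\sum_{j\ge1}\theta^j\le2\theta$. So the regular words that violate (5) have mass at most $4\theta$. $\square$

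**4.3. Accuracy and cost.**

LEMMA 3. *If $\Gamma\ge\varphi$, the output of BS satisfies*
$$(1-\varepsilon/4)\varphi\le\mathbf EX\le\varphi,\qquad\mathbf VX\le2^{r+1}T\,\Gamma^2.$$
*For any $\Gamma$, a trial calls the finder at most $1+X/\Lambda$ times.*

*Proof.* Let $s(x)$ be the probability that one iteration of the loop succeeds for $x$. In the first part of the trial, $v=h_\sigma(x)$ has probability $2^{-M}$, which cancels the factor $2^M$ in the acceptance probability. So the loop is entered with $x$ with probability exactly $f(x)s(x)/\Lambda$. Its expected number of iterations is $\sum_{j=0}^{T-1}(1-s(x))^j$. Hence
$$\mathbf EX=\sum_xf(x)\bigl(1-(1-s(x))^T\bigr)\le\varphi.\tag{6}$$

Let $x$ be good. With probability $1/P$ an iteration draws $\sigma(x)$, for which $2^Mf(x)\le2^{r+1}\varphi\le\Lambda$. By (4), (5), and Markov's inequality, $x$ then outweighs all other words of its filter together with probability at least $1/2$. Thus $s(x)\ge1/(4P)$ and $(1-s(x))^T\le e^{-r}\le\theta$. Lemma 2 and (6) give $\mathbf EX\ge(1-7\theta)\varphi$.

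The variance bound follows from $0\le X\le T\Lambda$. The number of iterations is $X/\Lambda$. $\square$

THEOREM 4. *For every $f$ as in §2 and every $W\ge2r+2$, the sum $\varphi$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, using*
$$P\cdot\mathrm{poly}(n,\beta,1/\varepsilon)$$
*evaluations of $f$ and calls to a finder on filters of width $2^W$. The remaining work per call is polynomial in $n$, $\beta$, $1/\varepsilon$, and $2^W$.*

*Proof.* For $\Gamma=2^{n+\beta},2^{n+\beta-1},\dots,1$, compute the mean $\bar X$ of
$$K=\lceil2^{r+11}(n+\beta+1)T/\varepsilon^2\rceil$$
trials. Output the first $\bar X$ that is at least $\Gamma/4$, or zero if there is none. Give up if the running sum in a round exceeds $2K\Gamma$. A round then makes at most $3K$ calls.

If $\varphi=0$, every trial returns zero. Otherwise, Chebyshev's inequality shows that with probability at least $3/4$, all rounds with $\Gamma\ge\varphi$ satisfy $|\bar X-\mathbf EX|\le\varepsilon\Gamma/16$. Assume this. We do not give up in these rounds. The last of them has $\varphi>\Gamma/2$, and hence $\bar X\ge(3/8-1/16)\Gamma>\Gamma/4$. So the algorithm stops in one of them.

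In that round $\varphi\ge\mathbf EX\ge3\Gamma/16$. The error is at most $\varepsilon\varphi/4+\varepsilon\Gamma/16<\varepsilon\varphi$. $\square$

In particular, the choice $D=\lceil\sqrt n\rceil$ makes both the width and the number of calls at most
$$2^{\sqrt n}\,\mathrm{poly}(n,\beta,1/\varepsilon).\tag{7}$$

**4.4. Rough estimates from few searches.** A nondeterministic filter can guess the schedule as it reads.

THEOREM 5. *Take $\varepsilon=1$ in (1). With $\mathrm{poly}(n)$ emptiness tests on nondeterministic filters of width $2(n+1)2^W$, one can estimate $|L|$ within a factor $2^{(\lceil n/D\rceil+r+5)/2}$, with probability at least $3/4$.*

*Proof.* One test detects $L=\emptyset$. Otherwise let $f$ be the indicator of $L$, and let $m=n$.

For given $M$, draw $\xi$ and $v$, and form the union of $B(\sigma,\xi,v)$ over all sets of active blocks. To recognize this union, a filter stores $c_t$, the status of the current block, and $W$ rows. Let $p_M$ be the probability that the union meets $L$. A union bound gives
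$$p_M\le2^{\lceil n/D\rceil-M}|L|.$$

The schedules of all good words have $M_0=\lceil\lg|L|\rceil+r$ rows. Fix a good word $x$. By (4) and (5), with probability at least $2^{-M_0}/2$ it is the only good word $y$ with $h_{\sigma(y)}(y)=v$. These events are disjoint, and at least half of $L$ is good. Hence $p_{M_0}\ge2^{-r-3}$.

Estimate every $p_M$, for $M\le n+2r$, to within $2^{-r-5}$ by sampling. Let $M^*$ be the largest $M$ whose estimate is at least $2^{-r-4}$. Then
$$|L|\le2^{M^*}\le2^{\lceil n/D\rceil+r+5}|L|,$$
and we output the geometric mean of the resulting bounds on $|L|$. $\square$

**4.5. What a filter can remember.** The lower bound uses only one property of filters. The *triangular rank* of $B\subseteq\{0,1\}^n$ is the largest $j$ for which there are prefixes $p_1,\dots,p_j$ of a common length and suffixes $y_1,\dots,y_j$ such that
$$p_iy_i\in B,\qquad p_{i'}y_i\notin B\quad(i'<i).$$

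A filter of width $w$, deterministic or not, has triangular rank at most $w$. Indeed, an accepting run of $p_iy_i$ crosses the cut in a stratum that no earlier prefix reaches. The same bound holds for a *linear* filter, by which we mean the support of a field-valued function whose prefix-by-suffix matrix has rank at most $w$ at each level. In that case the words above select a nonsingular triangular submatrix.

Triangular rank appears as chain length in sparsification [4], and the next lemma is a sensitivity bound of the kind used in that area. From now on $\mu$ is uniform on a nonempty set $B$.

LEMMA 6. *If $B$ has triangular rank at most $w$, then for $s<t$,*
$$\sum_{g\in\{0,1\}^{t-s}}\max_p\mu(g\mid p)\le w,$$
*where $p$ ranges over the prefixes of length $s$ of words in $B$.*

*Proof.* Let $C_p$ be the set of completions of $p$. Put $\lambda(y)=\max\{1/|C_p|:y\in C_p\}$, or zero if there is no such $p$.

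Repeatedly choose a smallest $C_p$ that is not contained in the union of those already chosen. This ends after at most $w$ steps. Each element $y$ newly covered by $C_p$ has $\lambda(y)=1/|C_p|$, because every completion set containing $y$ was eligible at that step. Hence $\sum_y\lambda(y)\le w$.

Finally, $\mu(g\mid p)$ is at most the sum of $\lambda(y)$ over the suffixes $y$ that begin with $g$. $\square$

**4.6. A hidden subcube.** Let $u$ be a positive integer and put $\ell=W+2u$. Consider words made of $b$ blocks of length $\ell$. Choose a uniformly random set $S$ of $k$ *free* blocks and an independent uniform word $z$. Let $L_1$ consist of the words that agree with $z$ outside $S$. There are $F=(b-k)\ell$ fixed positions, of which $F_j$ lie in the first $j$ blocks.

Let $B$ have triangular rank at most $2^W$. For $x\in B$, put
$$G_j=-\lg\mu(\text{first $j$ blocks of }x),\qquad\Delta_j=G_j-F_j.$$
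Thus $\Delta_0=0$ and $\Delta_b=\lg|B|-F$. Set $E=4b$. Call $x$ *crowded* in $B$, with respect to $S$, if some family $J$ of disjoint nonempty intervals $(s,t]$ of blocks satisfies
$$\sum_{(s,t]\in J}(\Delta_t-\Delta_s-W)\ge E.\tag{8}$$
We show that crowded words rarely meet $L_1$, and that a word of a large $B$ is crowded for all but a few $S$.

LEMMA 7. *For every $S$, the probability over $z$ that $L_1$ contains a crowded word of $B$ is at most $3^b\,2^{-E-F}|B|$.*

*Proof.* There are at most $3^b$ families $J$. Fix one, and let $F(J)$ be the number of fixed positions it covers. Call the maximal uncovered intervals *gaps*, and define
$$\nu(x)=\prod_{\text{gaps}}\max_p\mu(x_{\rm gap}\mid p).$$
This depends only on the bits in the gaps. By Lemma 6, its sum over all settings of those bits is at most $2^{W|J|}$: an initial gap contributes a factor one, and every other gap follows an interval of $J$.

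If $x$ satisfies (8) for $J$, the chain rule for $\mu(x)=1/|B|$ gives
$$\nu(x)\ge\frac1{|B|}\prod_{(s,t]\in J}2^{G_t-G_s}\ge\frac{2^{E+W|J|+F(J)}}{|B|}.$$
Such words therefore show at most $|B|2^{-E-F(J)}$ patterns in the gaps, and so at most $|B|2^{-E}$ patterns on the fixed positions. The word $z$ matches each of the latter with probability $2^{-F}$. $\square$

LEMMA 8. *Suppose $|B|\ge2^{F-E}$, and put $\kappa=\lfloor(3E+\ell)/u\rfloor$. Each $x\in B$ fails to be crowded for at most $\binom{2b+\kappa}{\kappa}$ sets $S$.*

*Proof.* Given such an $S$, we construct multiples $\rho_j$ of $u$ with $\rho_j\le\Delta_j<\rho_j+\ell$. Start with $\rho_0=0$ and proceed as follows.

- If $\Delta_j<\rho_{j-1}$, let $\rho_j$ *fall* to the largest multiple of $u$ not exceeding $\Delta_j$.
- If $\Delta_j\ge\rho_{j-1}+\ell$, let $\rho_j$ *rise* to the least multiple of $u$ exceeding $\Delta_j-\ell$.
- Otherwise let $\rho_j=\rho_{j-1}$.

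Since $G_j$ does not depend on $S$ and $F_j$ is a multiple of $\ell$, the sequence $\rho$ determines every $F_j$. Hence it determines $S$.

Consider a maximal group of rises with no fall between them. Let $t$ be the time of its last rise. Let $s$ be the time of the preceding fall, or $0$ if there is none. Then $\Delta_s<\rho_s+u$ and $\Delta_t\ge\rho_t+\ell-u$, so
$$\Delta_t-\Delta_s-W>\rho_t-\rho_s.$$
The intervals $(s,t]$ of different groups are disjoint. As $x$ is not crowded, the total rise is less than $E$. Since $\rho_b>\Delta_b-\ell\ge-E-\ell$, the total fall is less than $2E+\ell$.

The positive and negative parts of the increments of $\rho/u$ are thus $2b$ nonnegative integers with sum at most $\kappa$. There are $\binom{2b+\kappa}{\kappa}$ such lists. $\square$

Let $H$ denote the binary entropy function.

THEOREM 9. *Fix $0<\alpha\le1/2$, and let $W\to\infty$ with $W=o(n)$. Suppose that an adaptive randomized algorithm makes at most $Q\ge1$ emptiness tests on sets of triangular rank at most $2^W$. Suppose also that, for every $L$ with $|L|\le2^{\alpha n}$, it estimates $|L|$ within a factor $R\ge1$ with probability at least $3/4$. Then*
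$$QR^2\ge2^{(H(\alpha)-o(1))\,n/W}.$$

*Proof.* Choose
$$u=\Bigl\lceil W\big/\sqrt{\min(W,n/W)}\Bigr\rceil,\qquad b=\lfloor n/\ell\rfloor,\qquad k=\lfloor(\alpha n-1)/\ell\rfloor.$$
Then $b\sim n/W$, $k/b\to\alpha$, and $\kappa=o(b)$. Fix the last $n-b\ell$ bits to zero, which does not increase triangular rank. Put $\gamma=101R^2$. It suffices to derive a contradiction from
$$(Q+5)\gamma\le\frac1{100}\binom bk\Big/\binom{2b+\kappa}{\kappa},\tag{9}$$
because the right side is $2^{(H(\alpha)-o(1))b}$.

Let $L_0$ contain each word independently with probability $q=2^{-F}/\gamma$, independently of $L_1$. Run the algorithm on $L_0$, and let $U$ be the union of the tested sets that miss $L_0$.

For fixed coins there are at most $2^Q$ sequences of answers. Each determines $U$ and occurs with probability at most $e^{-q|U|}$. So with probability at least $0.99$,
$$|U|\le(Q+5)\gamma\,2^F.\tag{10}$$
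Condition on the coins and on an $L_0$ for which (10) holds. By (9), both $Q$ and $|U|2^{-F}$ are at most $2^b/100$. There are three ways for $L_1$ to meet $U$.

First, it may meet a missed set of size below $2^{F-E}$. This has probability at most $Q2^{-E}\le0.01$.

Second, it may contain a crowded word of a missed set. By Lemma 7, this has probability at most $Q\,3^b2^{-E-F}|U|\le0.01$.

Third, assign each word in a missed set of size at least $2^{F-E}$ to one such set. Then $L_1$ may contain a word that is not crowded in its assigned set. Given $S$, any word lies in $L_1$ with probability $2^{-F}$. By Lemma 8, (9), and (10), this case has probability at most
$$|U|\,2^{-F}\binom{2b+\kappa}{\kappa}\Big/\binom bk\le0.01.$$

Altogether $L_1$ misses $U$ with probability at least $0.96$. In that event the algorithm behaves identically on $L_0$ and on $L_0\cup L_1$.

By Markov's inequality, with probability at least $0.99$ we have
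$$|L_0|\le100\cdot2^{k\ell}/\gamma<|L_1|/R^2.$$
Then both inputs have size at most $2^{k\ell+1}\le2^{\alpha n}$, and no output is correct for both. Given such inputs, the two runs are both correct with probability at least $1/2$. So the outputs differ with probability at least $0.49$, a contradiction. $\square$

**4.7. The trade-off.**

THEOREM 10. *Suppose that $W/\lg n\to\infty$ and $W\lg n/n\to0$, and require success probability $3/4$.*

(a) *Fix $0<\alpha\le1$. The least number $Q$ of emptiness tests on filters of width $2^W$ that suffices to estimate every $|L|\le2^{\alpha n}$ within a factor $2$ satisfies*
$$\lg Q=(1+o(1))\,H\bigl(\min(\alpha,\tfrac12)\bigr)\,\frac nW.$$
*The same holds if nondeterministic and linear filters are allowed.*

(b) *With polynomially many tests on nondeterministic filters of width $2^W$, the best factor $R$ attainable for all $L$ satisfies*
$$\lg R=(1+o(1))\,\frac n{2W}.$$

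*Proof.* For (a), apply Theorem 4 with $\varepsilon=1/2$ and $m=\lceil\alpha n\rceil$, and estimate (2) by the entropy bound. For (b), apply Theorem 5 with $W-\lceil\lg(2n+2)\rceil$ in place of $W$. In both cases $D\sim W$, and polynomial factors are $2^{o(n/W)}$. Theorem 9 supplies both lower bounds. $\square$

## 5. Applications

Words of length $k$ over an alphabet $\Sigma$ with $|\Sigma|\ge2$ are encoded with $n=k\lceil\lg|\Sigma|\rceil$ bits. All estimates below succeed with probability at least $3/4$.

**5.1. Grammars with cancellation.** Consider a context-free grammar in Chomsky normal form whose rules have rational weights of either sign. Let $g(x)$ be the sum, over the derivations of $x$, of the products of their weights.

Meel and de Colnet [16] approximately count the generated words in polynomial time, which gives the support size of $g$ when the weights are positive. Bhattacharyya et al. [2] approximate the distance between two weighted tree automata on one fixed tree. Here derivations of different shapes may cancel.

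THEOREM 11. *For any such grammar, the sum $\sum_{x\in\Sigma^k}|g(x)|$ and the number of $x\in\Sigma^k$ with $g(x)\ne0$ can be estimated within $1\pm\varepsilon$ in time $2^{O(\sqrt n)}$ times a polynomial in the input size, $k$, and $1/\varepsilon$. The latter number can also be estimated within a factor $2^{O(n/\lg n)}$ in polynomial time.*

*Proof.* Every derivation of a word of length $k$ uses $2k-1$ rules, so we may clear denominators. For a filter $B$ of width $w$, the signed sum $\sum_{x\in B}g(x)$ can be computed in time $w^3$ times a polynomial. We use the product construction [1], with one entry for each nonterminal, interval, and pair of strata at its ends.

Let Find descend from the root, always choosing the child whose signed sum within $B$ has the larger absolute value. Suppose that $|g(x)|$ exceeds the sum of the other absolute values in $B$. By the triangle inequality, every step then moves toward $x$. So this is a finder for $|g|$, and also for the indicator of $g\ne0$. Now use (7).

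For the last assertion, apply Theorem 5 with $D=\lceil\lg n\rceil$. Give each transition of the nondeterministic filter its own variable. The product construction evaluates the sum, over accepting runs, of $g(x)$ times the product of the variables used. Distinct runs have distinct monomials, so this polynomial of degree $n$ is nonzero exactly when $B$ meets the support. Evaluation at random integers tests this. $\square$

Taking $g$ to be the difference of two probabilistic grammars, each conditioned on length $k$, gives their total variation distance to relative error $\varepsilon$ in the time of the first assertion. No bound on ambiguity is needed.

**5.2. Counting with the base of decision.** The general reduction of [7] loses a factor $(k\lg|\Sigma|)^{O(k)}$. For problems that accommodate filters, almost nothing is lost in the exponent.

THEOREM 12. *Let $\mathcal X\subseteq\Sigma^k$ be any property. Suppose that a bounded-error algorithm decides in time $\tau\cdot|G|^{O(1)}$ whether a given context-free grammar $G$ generates a word of $\mathcal X$. Then, for every fixed $\eta>0$, the number of distinct words of $\mathcal X$ generated by $G$ can be estimated within $1\pm\varepsilon$ in time*
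$$\tau\cdot2^{\eta k}\,(k\,|G|\,|\Sigma|/\varepsilon)^{O_\eta(1)}.$$
*The same holds with nondeterministic finite automata in place of grammars throughout.*

*Proof.* Intersection with a filter of width $w$ multiplies the size of a grammar or automaton by $(kw)^{O(1)}$ [1]. The decision algorithm, repeated to make errors negligible, thus provides emptiness tests. By (7), the overhead is a polynomial times
$$2^{C\sqrt{k\lg|\Sigma|}}\le2^{\eta k}\,|\Sigma|^{C^2/(4\eta)}$$
for some constant $C$. $\square$

COROLLARY 13. *For fixed $t$ and $\eta>0$, the number of embeddings of a $k$-vertex graph of treewidth at most $t$ into an $N$-vertex graph can be estimated within $1\pm\varepsilon$ in time $(2+\eta)^k(N/\varepsilon)^{O(1)}$.*

*Proof.* We use the construction of [10]. Take a nice tree decomposition of the pattern with an empty root bag. Introduce a nonterminal for each node and each homomorphism from its bag into the host. An introduce node restricts the map to its child's bag, a join node concatenates, and a forget node chooses and emits the image of the forgotten vertex. This grammar has polynomial size and generates the homomorphisms, written in a fixed order of the pattern's vertices. The embeddings are the words with distinct letters.

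Any grammar, restricted to length $k$, can be read as an arithmetic circuit without constants. A word with distinct letters then corresponds to a multilinear monomial. Williams [20] detects a multilinear monomial in such a circuit of degree $k$ in randomized time $2^k$ times a polynomial. Apply Theorem 12. $\square$

For comparison, the deterministic method of Lokshtanov, Saurabh, and Zehavi [14] has base about $2.62$. We claim no priority for the special cases of paths and forests, where direct algebraic estimators with base close to $2$ have, to our knowledge, been announced. Theorem 12 will transfer any further improvement in the decision problem for grammars.

**5.3. Noncommutative polynomials.** A noncommutative polynomial of degree $n$ can be tested for being zero by evaluating it on matrices of polynomial dimension [3]. Counting its monomials is provably harder. The following is proved in the appendix.

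THEOREM 14. *Let $g$ be a homogeneous polynomial of degree $n$ in two noncommuting variables over $\mathbb F_2$, accessible only by evaluation on pairs of square matrices over $\mathbb F_2$. The total dimension of the evaluations needed, in the worst case, to estimate its number of monomials within a factor $2$ is $2^{\Theta(\sqrt n)}$.*

## 6. Conclusions

When a search program can respect a stratification, random strata can replace homogeneous ones. The estimator must still guess where along the path the information lies. With $w$ strata per level, the guess costs about $n/\lg w$ bits, and in the range of Theorem 10 no algorithm can avoid this cost.

The lower bound treats the search program as an oracle and fixes the order in which the bits are read. It does not exclude a polynomial-time scheme for weighted grammars that looks inside the grammar. We have also matched the bound on $QR^2$ only at its two ends, constant $R$ and polynomial $Q$. The intermediate range remains open, as does the effect of letting each filter choose its own order.

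## Appendix

*Proof of Theorem 14.* For the upper bound, the two transition matrices of a filter $B$ of width $w$ have dimension at most $(n+1)w$. Evaluating $g$ on them reveals the sum of its coefficients over $B$. Descending toward a child with nonzero sum is a finder for the support, and (7) applies.

For the lower bound, suppose that total dimension $2^{\sqrt n/4}$ suffices. After a constant number of repetitions, total dimension $d=O(2^{\sqrt n/4})$ gives success probability $0.9$. We use this algorithm to estimate the size of an arbitrary $L$.

If $|L|<40$, we discover this by listing $L$ with $O(n)$ tests of constant width. Otherwise let $g$ have independent uniform coefficients on $L$ and zero coefficients elsewhere. By Chebyshev's inequality, it has between $|L|/4$ and $|L|$ monomials with probability at least $0.9$. It remains to simulate the evaluations of $g$.

Let $Y_0,Y_1$ be the block-diagonal sums of all pairs submitted so far, including the current pair. Put $Y_x=Y_{x_1}\cdots Y_{x_n}$. The map $g\mapsto g(Y_0,Y_1)$ is linear, with image
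$$V=\operatorname{span}\{Y_x:x\in L\}.$$
Given the earlier answers, $g$ is uniform among the polynomials supported on $L$ that are consistent with them. So the next answer is distributed as the last block of a uniform element of $V$ whose other blocks are the earlier answers. It therefore suffices to compute $V$.

Start with $V'=0$. For each functional $\lambda$ in a basis of the annihilator of $V'$, test whether $L$ meets $\{x:\lambda(Y_x)\ne0\}$. This is a linear filter of width at most $d^2$. If all these tests report emptiness, then $V'=V$. Otherwise, $n$ further tests find an $x\in L$ with $Y_x\notin V'$, and we add $Y_x$ to $V'$.

There are at most $d$ evaluations, so the simulation uses at most
$$d(d^2+1)(d^2+n)\le2^{(5/4+o(1))\sqrt n}$$
tests, of triangular rank at most $2^{(1/2+o(1))\sqrt n}$. It estimates $|L|$ within a factor $8$ with probability at least $0.8$. Theorem 9 with $\alpha=1/2$ requires $2^{(2-o(1))\sqrt n}$ tests, a contradiction for large $n$. $\square$

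## REFERENCES

[1] Y. BAR-HILLEL, M. PERLES, AND E. SHAMIR, *On formal properties of simple phrase structure grammars*, Z. Phonetik Sprachwiss. Kommunikationsforsch., 14 (1961), pp. 143–172.

[2] A. BHATTACHARYYA, G. CORMODE, Y. FU, AND K. S. MEEL, *Total variation distance estimation through domain reduction*, arXiv:2609.18707, 2026.

[3] A. BOGDANOV AND H. WEE, *More on noncommutative polynomial identity testing*, in Proc. CCC, 2005.

[4] J. BRAKENSIEK AND V. GURUSWAMI, *Redundancy is all you need*, in Proc. STOC, 2025; arXiv:2411.03451.

[5] P. C. CHEN, *Heuristic sampling: A method for predicting the performance of tree searching programs*, SIAM J. Comput., 21 (1992), pp. 295–315.

[6] H. DELL AND J. LAPINSKAS, *Fine-grained reductions from approximate counting to decision*, in Proc. STOC, 2018; arXiv:1707.04609.

[7] H. DELL, J. LAPINSKAS, AND K. MEEKS, *Approximately counting and sampling small witnesses using a colorful decision oracle*, SIAM J. Comput., 51 (2022), pp. 849–899.

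[8] H. DELL, J. LAPINSKAS, AND K. MEEKS, *Nearly optimal independence oracle algorithms for edge estimation in hypergraphs*, arXiv:2211.03874, 2022.

[9] S. ERMON, C. P. GOMES, A. SABHARWAL, AND B. SELMAN, *Taming the curse of dimensionality: Discrete integration by hashing and optimization*, in Proc. ICML, 2013.

[10] F. V. FOMIN, D. LOKSHTANOV, V. RAMAN, S. SAURABH, AND B. V. R. RAO, *Faster algorithms for finding and counting subgraphs*, J. Comput. System Sci., 78 (2012), pp. 698–706.

[11] R. M. KARP, M. LUBY, AND N. MADRAS, *Monte-Carlo approximation algorithms for enumeration problems*, J. Algorithms, 10 (1989), pp. 429–448.

[12] D. E. KNUTH, *Estimating the efficiency of backtrack programs*, Math. Comp., 29 (1975), pp. 121–136.

[13] A. N. KOLMOGOROV AND V. M. TIKHOMIROV, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14 (1959), no. 2, pp. 3–86.

[14] D. LOKSHTANOV, S. SAURABH, AND M. ZEHAVI, *Efficient computation of representative weight functions with applications to parameterized counting*, in Proc. SODA, 2021.

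[15] K. S. MEEL AND S. AKSHAY, *Sparse hashing for scalable approximate model counting: Theory and practice*, in Proc. LICS, 2020.

[16] K. S. MEEL AND A. DE COLNET, *#CFG and #DNNF admit FPRAS*, in Proc. SODA, 2026; arXiv:2406.18224.

[17] L. STOCKMEYER, *On approximation algorithms for #P*, SIAM J. Comput., 14 (1985), pp. 849–861.

[18] L. G. VALIANT AND V. V. VAZIRANI, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.

[19] A. J. VITERBI, *Error bounds for convolutional codes and an asymptotically optimum decoding algorithm*, IEEE Trans. Inform. Theory, 13 (1967), pp. 260–269.

[20] R. WILLIAMS, *Finding paths of length $k$ in $O^*(2^k)$ time*, Inform. Process. Lett., 109 (2009), pp. 315–318.
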